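\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\ReLU}{ReLU}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Zm}{\mathsf{Z}}
\newcommand{\Ym}{\mathsf{Y}}

\title{Equilibrium layers as MAP estimators: a proof from one scalar inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinearly parameterised exponential family PCA combines a Gaussian prior over
latents with a likelihood that factorises over coordinates. Tsuchida and Ong
showed that, under a spectral condition, its maximum a-posteriori (MAP) latents
are the unique fixed points of a deep equilibrium layer. We prove their theorem
in full by bounding each scalar log likelihood by a tangent parabola and
summing. At the origin the resulting inequality gives existence, and at a fixed
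point it gives uniqueness and optimality. No Hessian and no result from convex
optimisation is used. The same inequality counts and classifies the stationary
points of ReLU layers, with no condition on the weights.
\end{abstract}

\section{Introduction}

A neural network layer can be specified by an equation that its output must
solve. In a Deep Equilibrium Model (DEQ)~\citep{bai2019}, the equation is
$Z=f(Z)$ for a map $f$ that depends on the input and the parameters. One would
like to know that such an equation has exactly one solution, and what that
solution means.

\citet{tsuchida2023} answer both questions for a family of layers called
Principal Equilibrium Dimensions (PED). Their main theorem says that the fixed
point exists, is unique, and is the MAP estimate of a latent variable in a
generalisation of Principal Component Analysis (PCA). Their proof, the only one
we know of, computes the Hessian of the negative log posterior, bounds its
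eigenvalues, infers strong convexity, and hands the conclusion to the theory of
convex optimisation.

This route passes through a matrix, although the hypothesis concerns functions
of one variable and the log likelihood is a sum of those functions. If Taylor's
theorem is applied before the sum is taken, the matrix never appears, and the
theorem can be read off from one inequality.

\paragraph{Contributions.} The original proof is already brief in print. What
we reduce is the number of intermediate facts on which it rests, using only
classical tools (see \S~\ref{sec:related}).
\begin{itemize}
\item We give a self-contained proof of the main theorem of
\citet{tsuchida2023}, with the same assumption and all of its conclusions
(Theorem~\ref{thm:main}). See Table~\ref{tab:compare}.
\item We reuse that proof for ReLU layers (Theorem~\ref{thm:relu}), in place of
a separate contraction argument and a second spectral assumption. We also
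correct an existence claim for these layers, and classify the stationary points
of their deep version.
\end{itemize}

\section{Background and notation}

\paragraph{Exponential families.} We consider minimal regular families with
density or mass function
\[
p(y\mid v)=h(y)\exp\big(vT(y)-A(v)\big),\qquad v\in\mathbb F,
\]
where $\mathbb F$ is an open interval. The log partition function $A$ is smooth
and convex~\citep[Proposition~3.1]{wainwright2008}. A canonical nonlinearity is
a map $R:\mathbb R\to\mathbb F$. It determines a soft dropout function
$\rho=R'$ and an activation function $\sigma=(A\circ R)'$.

\paragraph{Matrices and data.} The observations
$Y_s=(y_{si})_{i=1}^d$ and latents $Z_s\in\mathbb R^l$, $1\le s\le N$, are the
columns of $\Ym$ and $\Zm$. Scalar functions act on vectors entrywise, and
$\odot$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean norm
and $\|\cdot\|_2$ for the spectral norm. So that posteriors and their maxima
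make sense, densities are real-valued and $h(y_{si})>0$.

\paragraph{Calculus.} Besides the chain rule, the proof of
Theorem~\ref{thm:main} uses three facts. A continuous function on $\mathbb R^l$
that tends to $+\infty$ at infinity has a minimiser. The gradient of a
differentiable function vanishes at a minimiser. Finally, if $\ell$ is twice
differentiable on an interval and $\ell''\le\kappa$ there, Taylor's theorem
with Lagrange remainder gives
\begin{equation}
\ell(\eta+u)\le\ell(\eta)+\ell'(\eta)u+\tfrac{\kappa}{2}u^2
\label{eq:taylor}
\end{equation}
for all $\eta$ and $\eta+u$ in the interval.

\section{Derivation of well-posedness}

\subsection{MAP estimation using tangent parabolas}

\paragraph{Setup.} The latents are independent with prior
$\mathcal N(0,\lambda^{-1}\mathsf I)$, where $\lambda>0$. Given the latents and
parameters $(\W,B)\in\mathbb W\subseteq\mathbb R^{d\times l}\times\mathbb R^d$,
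the $y_{si}$ are independent with canonical parameters
$R\big((\W Z_s+B)_i\big)$. The PED layer is
\begin{equation}
f_s(Z)=\frac1\lambda\W^\top\big(T(Y_s)\odot\rho(\W Z+B)-\sigma(\W Z+B)\big).
\label{eq:layer}
\end{equation}
Introduce the rescaled scalar log likelihoods and the energy
\[
\ell_{si}=\frac1\lambda\big(T(y_{si})R-A\circ R\big),\qquad
E_s(Z)=\tfrac12\|Z\|^2-\sum_{i=1}^d\ell_{si}\big((\W Z+B)_i\big).
\]
The chain rule and Bayes' rule give, respectively,
\begin{equation}
\nabla E_s(Z)=Z-f_s(Z),\qquad
p(\Zm\mid\W,B,\Ym)\propto\exp\Big(-\lambda\sum_{s=1}^NE_s(Z_s)\Big).
\label{eq:dictionary}
\end{equation}
When the parameters have a prior density $p(\W,B)$ supported on $\mathbb W$,
the joint posterior $p(\Zm,\W,B\mid\Ym)$ is proportional to $e^{-J}$, where
\begin{equation}
J=-\log p(\W,B)-\log p(\Zm)
+\sum_{s=1}^N\Big(1_{d\times1}^\top A\circ R\,(\W Z_s+B)
-T(Y_s)^\top R(\W Z_s+B)\Big).
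\label{eq:J}
\end{equation}

\paragraph{Results.} The following are Assumption~1 and Theorem~1 of
\citet{tsuchida2023}. Twice differentiability of $R$ is implicit there in the
definition of $\kappa$.

\begin{assumption}
\label{ass:w}
Every $(\W,B)\in\mathbb W$ has $\kappa\|\W^\top\W\|_2<1$,
where\footnote{The constant $\kappa$ may have either sign. We take it to be
finite: $\kappa=+\infty$ leaves at most $\W=0$, for which $f_s=0$, $E_s$ is
$\frac12\|Z\|^2$ plus a constant, and~\eqref{eq:key} below is an identity with
$c=1$.}
\[
\kappa=\lambda^{-1}\sup_{\eta,s,i}
\big(T(y_{si})\rho'(\eta)-\sigma'(\eta)\big)
=\sup_{\eta,s,i}\ell_{si}''(\eta).
\]
\end{assumption}

\begin{theorem}[Tsuchida and Ong]
\label{thm:main}
Under Assumption~\ref{ass:w}:
\begin{enumerate}
\item[(a)] For each $(\W,B)\in\mathbb W$ and each $s$, the equation $Z=f_s(Z)$
has exactly one solution $Z_s^\ast$. The matrix $(Z_1^\ast,\dots,Z_N^\ast)$ is
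the unique maximiser of $p(\Zm\mid\W,B,\Ym)$.
\item[(b)] Every maximiser of $p(\Zm,\W,B\mid\Ym)$ solves
\[
\min_{(\W,B)\in\mathbb W}J(\Zm,\W,B)
\quad\text{subject to}\quad Z_s=f_s(Z_s),\quad 1\le s\le N.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proof. Its one computation is
to sum~\eqref{eq:taylor} over the coordinates, which yields, for some $c>0$,
\begin{equation}
E_s(Z+V)\ \ge\ E_s(Z)+\big(Z-f_s(Z)\big)^\top V+\tfrac c2\|V\|^2
\qquad\text{for all }Z,V\in\mathbb R^l.
\label{eq:key}
\end{equation}
Setting $Z=0$ shows that the energy has a minimiser, and hence that the layer
has a fixed point. Setting $Z$ to a fixed point removes the linear term, and
shows that every other point has larger energy.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.2\textwidth}p{0.44\textwidth}p{0.24\textwidth}}
\toprule
Task & Original proof & This proof\\
\midrule
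Use the assumption &
Form the Hessian, bound its eigenvalues, and apply the Hessian criterion for
strong convexity &
Sum~\eqref{eq:taylor} to get~\eqref{eq:key}\\[2pt]
Existence &
Theorem on minimisers of strongly convex
functions~\citep[Theorem~2.8]{wright2022} &
\eqref{eq:key} at the origin\\[2pt]
Uniqueness and optimality &
The same theorem, and sufficiency of the first order condition for convex
functions &
\eqref{eq:key} at a fixed point\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}(a). Both start
from~\eqref{eq:dictionary}.}
\label{tab:compare}
\end{table}

\subsection{Rectified activations}

\paragraph{Cells.} Let $R=\ReLU$, so that $\rho$ is the Heaviside function
$\Theta$ and $\sigma=\Theta\cdot(A'\circ\ReLU)$. For a Gaussian likelihood,
$\sigma=\ReLU$. A \emph{cell} is the open set of $Z$ obtained by prescribing a
strict sign for each entry of $\W Z+B$. As in the proof of Theorem~2 of
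\citet{tsuchida2023}, a \emph{stationary point} is a point of some cell at
which $\nabla E_s=0$.

\paragraph{No separate analysis is needed.} The idea of treating one sign
pattern at a time is theirs. They apply the contraction principle to each
pattern and then examine a Hessian. For this they assume that $A'$ is
$a$-Lipschitz with $a\lambda^{-1}\|\W^\top\W\|_2<1$.
Inequality~\eqref{eq:key} holds within each cell with $c=1$, and replaces both
steps without that assumption.

\begin{theorem}
\label{thm:relu}
Let $R=\ReLU$, and let $\W$, $B$ and $s$ be arbitrary. Each stationary point is
a fixed point of $f_s$ and is the unique minimiser of $E_s$ on its cell. Hence
there are at most $2^d$ stationary points, and each is a strict local minimum.
At least one exists if $\W$ has no zero row and $T(y_{si})>A'(0)$ for all $i$.
\end{theorem}

See Appendix~\ref{app:proofs} for the proof. The original statement asserts
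existence without a condition on the data. The example in
\S~\ref{sec:illustration} shows that this can fail.

\subsection{Deep PED}

In deep PED the latents form a Gaussian hierarchy
$\zeta=(Z^{(1)};\dots;Z^{(L)})$ with precisions $\lambda^{(k)}>0$, and
$Z^{(0)}=Y_s$. With ReLU nonlinearities the negative log posterior is, up to a
constant,
\[
E(\zeta)=\frac12\sum_{k=1}^L
\Big\|\sqrt{\lambda^{(k-1)}}Z^{(k-1)}
-\ReLU\big(\W^{(k)}Z^{(k)}+B^{(k)}\big)\Big\|^2
+\frac{\lambda^{(L)}}2\|Z^{(L)}\|^2 .
\]
\citet{tsuchida2023} leave the nature of its stationary points open, as an
eigenvalue problem for a block tridiagonal Hessian. Here too it is easier to
expand the energy. Define cells by the signs of all the
$\W^{(k)}Z^{(k)}+B^{(k)}$. On a cell, the $k$th ReLU is multiplication by a
fixed binary vector $P^{(k)}$, so $E$ is a sum of squares of affine functions.
If $\zeta$ is stationary and $\zeta+V$ is in the same cell, then, with
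$V^{(0)}=0$,
\[
E(\zeta+V)-E(\zeta)=\frac12\sum_{k=1}^L
\Big\|\sqrt{\lambda^{(k-1)}}V^{(k-1)}
-P^{(k)}\odot\big(\W^{(k)}V^{(k)}\big)\Big\|^2
+\frac{\lambda^{(L)}}2\|V^{(L)}\|^2 .
\]
If the right side vanishes, then $V^{(L)}=0$, hence $V^{(L-1)}=0$, and so on
down to $V^{(1)}=0$. Therefore, for any weights, each cell holds at most one
stationary point, and that point is a strict local minimum. We make no claim
about other nonlinearities in the deep model.

\subsection{Related work and other considerations}
\label{sec:related}

The model, Theorem~\ref{thm:main}, the gradient identity
in~\eqref{eq:dictionary} and the reduction of joint estimation to an inner and
an outer problem are due to \citet{tsuchida2023}.

\paragraph{Quadratic bounds.} Inequality~\eqref{eq:key} is the first order form
of strong convexity, so the two proofs exploit the same property of the
posterior. Deducing existence and uniqueness from such an inequality is
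textbook material. See \citet[\S~9.1.2]{boyd2004}, who obtain it from a bound
on the Hessian. Our simplification is to obtain it coordinate by coordinate and
to use nothing else. Tangent parabolas with a global curvature bound were
applied to log likelihoods by \citet{bohning1988}, who bound from the other
side in order to design monotone algorithms. For linear Gaussian hierarchies,
positive definiteness of the Hessian in the latents is proved by
\citet[Theorem~A.1]{innocenti2025}. Our observation on deep PED is a cellwise
analogue.

\paragraph{Fixed point theorems.} Well-posedness of other DEQs has been
established using monotone operators~\citep{winston2020} and one-sided
Lipschitz constants~\citep{jafarpour2021}. Those results concern globally
Lipschitz layers. Assumption~\ref{ass:w} bounds $\ell_{si}''$ only from above,
and admits layers that are not Lipschitz, such as the Poisson layer below.

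\section{Illustration on 1D latent space}
\label{sec:illustration}

Take $N=d=l=1$, $\lambda=1$ and $T(y)=y$, and omit subscripts.

\paragraph{A layer that is not a contraction.} Consider the Poisson family
$A(v)=e^v$ with $R$ the identity, $\W=1$, $B=0$ and $y=3$. Then $f(z)=3-e^z$.
Its fixed point is positive, so $f'<-1$ there and the fixed point repels the
forward iteration. Nevertheless $\kappa=0$, and
\[
E(z+v)-E(z)-\big(z-f(z)\big)v=\tfrac12v^2+e^z(e^v-1-v).
\]
In this case~\eqref{eq:key}, with $c=1$, is the inequality $e^v\ge1+v$.

\paragraph{A ReLU layer with no stationary point.} Let $A(v)=v^2/2$, $R=\ReLU$,
$\W=\frac12$, $B=1$ and $y=-5$. The original ReLU assumption holds, since
$a\lambda^{-1}\|\W^\top\W\|_2=\frac14$. However,
\[
E'(z)=z-f(z)=
\begin{cases}
z<-2, & \text{if } z<-2,\\
\tfrac54z+3>\tfrac12, & \text{if } z>-2.
\end{cases}
\]
The MAP estimate is the kink $z=-2$, where $E$ is not differentiable. There
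$f(-2)=-\frac52\Theta(0)$, which differs from $-2$ under each of the
conventions $\Theta(0)\in\{0,\frac12,1\}$. So there is no stationary point and
no fixed point. Theorem~\ref{thm:main}, which concerns twice differentiable
$R$, is unaffected.

\section{Discussion and conclusion}

We derived the well-posedness and the statistical meaning of PED layers from a
sum of scalar Taylor bounds. The argument uses a quadratic negative log prior
and a factorised likelihood. The exponential family enters
Theorem~\ref{thm:main} only through the formula for $\ell_{si}$, so the same
proof covers any twice differentiable scalar log likelihoods that obey the
curvature bound.

For ReLU layers, the MAP estimate may lie on the boundary of a cell, where the
fixed point equation can miss it. A natural next step is to study layers whose
dropout values range over $[0,1]$ on such boundaries.

\begin{thebibliography}{9}

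\bibitem[Bai et~al.(2019)]{bai2019}
S.~Bai, J.~Z. Kolter and V.~Koltun.
Deep equilibrium models. In \emph{NeurIPS}, 2019.

\bibitem[B\"ohning and Lindsay(1988)]{bohning1988}
D.~B\"ohning and B.~G. Lindsay.
Monotonicity of quadratic-approximation algorithms.
\emph{Annals of the Institute of Statistical Mathematics}, 40:641--663, 1988.

\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Innocenti et~al.(2025)]{innocenti2025}
F.~Innocenti, E.~M. Achour and C.~L. Buckley.
$\mu$PC: Scaling predictive coding to 100+ layer networks.
arXiv:2505.13124, 2025.

\bibitem[Jafarpour et~al.(2021)]{jafarpour2021}
S.~Jafarpour, A.~Davydov, A.~V. Proskurnikov and F.~Bullo.
Robust implicit networks via non-Euclidean contractions.
In \emph{NeurIPS}, 2021.

\bibitem[Tsuchida and Ong(2023)]{tsuchida2023}
R.~Tsuchida and C.~S. Ong.
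Deep equilibrium models as estimators for continuous latent variables.
In \emph{AISTATS}, PMLR 206:1646--1671, 2023.
Statements are cited from the preprint arXiv:2211.05943.

\bibitem[Wainwright and Jordan(2008)]{wainwright2008}
M.~J. Wainwright and M.~I. Jordan.
Graphical models, exponential families, and variational inference.
\emph{Foundations and Trends in Machine Learning}, 1:1--305, 2008.

\bibitem[Winston and Kolter(2020)]{winston2020}
E.~Winston and J.~Z. Kolter.
Monotone operator equilibrium networks. In \emph{NeurIPS}, 2020.

\bibitem[Wright and Recht(2022)]{wright2022}
S.~J. Wright and B.~Recht.
\emph{Optimization for Data Analysis}. Cambridge University Press, 2022.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $(\W,B)$ and $s$. Apply~\eqref{eq:taylor} to $\ell_{si}$ with
$\eta=(\W Z+B)_i$ and $u=(\W V)_i$, and sum over $i$. By~\eqref{eq:layer}, the
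linear terms add up to $f_s(Z)^\top V$. Subtracting the sum from
$\frac12\|Z+V\|^2$ gives
\[
E_s(Z+V)\ge E_s(Z)+\big(Z-f_s(Z)\big)^\top V
+\tfrac12\big(\|V\|^2-\kappa\|\W V\|^2\big).
\]
Since $0\le\|\W V\|^2\le\|\W^\top\W\|_2\|V\|^2$, this implies~\eqref{eq:key}
with $c=\min\{1,\,1-\kappa\|\W^\top\W\|_2\}>0$.

Take $Z=0$ in~\eqref{eq:key}. Then $E_s(V)\to\infty$ as $\|V\|\to\infty$, so
$E_s$ has a minimiser. The gradient $Z-f_s(Z)$ vanishes there, so $f_s$ has a
fixed point. Now take $Z$ in~\eqref{eq:key} to be any fixed point. Then
$E_s(Z+V)>E_s(Z)$ for all $V\ne0$, and only one point can have this property.
Thus the fixed point is unique and is the unique minimiser of $E_s$.
By~\eqref{eq:dictionary}, maximising the posterior means minimising each $E_s$,
which proves (a).

(b) A joint maximiser $(\Zm^\ast,\W^\ast,B^\ast)$ in particular maximises over
$\Zm$ with the parameters held at $(\W^\ast,B^\ast)$, so it satisfies the
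constraints by (a). It minimises $J$ among all triples, and hence among those
that satisfy the constraints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Each $\ell_{si}$ is constant on $(-\infty,0)$ and has
$\ell_{si}''=-A''/\lambda\le0$ on $(0,\infty)$. On a cell,
$\nabla E_s(Z)=Z-f_s(Z)$, so stationary points are fixed points. If $Z$ and
$Z+V$ share a cell, then in the preceding proof $\eta$ and $\eta+u$ lie in the
same open half-line. So~\eqref{eq:taylor} holds with $\kappa=0$,
and~\eqref{eq:key} holds with $c=1$. A stationary point is therefore the unique
minimiser on its cell. Cells are open, and there are at most $2^d$ of them.

For existence, let $m_i=\lambda^{-1}\big(T(y_{si})-A'(0)\big)>0$, the right
derivative of $\ell_{si}$ at $0$. Convexity of $A$ gives
$\ell_{si}(\eta)\le\ell_{si}(0)+m_i|\eta|$. The continuous function $E_s$
therefore tends to infinity at infinity, and has a minimiser $Z$. Let
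$I=\{i:(\W Z+B)_i=0\}$. For every $V$,
\[
0\le\lim_{t\downarrow0}\frac{E_s(Z+tV)+E_s(Z-tV)-2E_s(Z)}{t}
=-\sum_{i\in I}m_i\,|(\W V)_i|,
\]
because the terms of $E_s$ that are differentiable at $Z$ contribute zero to
the limit. Every row of $\W$ indexed by $I$ must then vanish, so $I$ is empty.
Hence $Z$ lies in a cell and, being a minimiser, is stationary.
\end{proof}

\end{document}
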